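\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Poi}{\operatorname{Poi}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{The Computational Exchange Rate between\\ Ordinary Labels and Complementary Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textit{candidate-label learning}, each pattern comes with a uniformly drawn set of $N$ of the $K$ classes that contains the true class.
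The case $N=1$ is an ordinary label, and $N=K-1$ is a complementary label.
We determine how much such an example is worth to a polynomial-time learner.
Consider linear classifiers with margin $\gamma$ and target error $\varepsilon$, and let $p=(K-N)/(K-1)$ and $q=(K-N-1)/(K-2)$.
With unlimited computation, one example is worth $p$ ordinary examples, up to a logarithmic factor.
We prove that in polynomial time it is worth $v=p\max\{\varepsilon,q\}/N$.
A perceptron learns from $2K/(\gamma^2\varepsilon v)$ examples.
Under the standard Learning with Errors assumption, no polynomial-time learner, proper or improper, improves on this number by any polynomial factor, provided that $K$ and $1/\gamma$ are at least an arbitrarily small power of it.
When $N$ is random, the values of the examples add.
In particular, a complementary label is statistically worth about $1/K$ ordinary labels, but computationally only about $\varepsilon/K^2$.
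\end{abstract}

\section{Introduction}\label{sec:introduction}

Supervised classification normally relies on an \textit{ordinary label}, which names the class of a pattern.
\citet{ishida2017nips} proposed to learn from a cheaper annotation, a \textit{complementary label}, which names one of the wrong classes.
\citet{katsura2020} placed both in one family, in which the annotator returns $N$ \textit{candidate labels} out of $K$, or equivalently $M=K-N$ complementary labels.
They derived error bounds of order $n^{-1/2}$ in the sample size $n$, with coefficients that grow with $N$.

The question behind such bounds is how many examples with $N$ candidates replace one example with an ordinary label.
Upper bounds for a particular estimator cannot settle it.
In particular, they cannot tell whether the difficulty of complementary-label learning with many classes \citep{chou2020,mai2026} comes from a lack of information, from the estimators in use, or from computation.

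This paper settles the question, under a standard cryptographic assumption, for many classes that are linearly separable with a margin.
Define
\begin{align}
 p_N=\frac{K-N}{K-1},\qquad q_N=\frac{K-N-1}{K-2},\qquad
 v_N=\frac{p_N\max\{\varepsilon,q_N\}}{N}.
 \label{eq:values}
\end{align}
With margin $\gamma$, about $K/(\gamma^2\varepsilon)$ ordinary examples are needed for error $\varepsilon$.
If computation is free, an example with $N$ candidates counts as $p_N$ of them; this follows from standard arguments.
Our result is that \textit{in polynomial time it counts as $v_N$}.
Theorem~\ref{thm:upper} gives an algorithm that attains this value.
Theorem~\ref{thm:lower}, the main theorem, gives a lower bound against all efficient learners under the Learning with Errors (LWE) assumption.
The two bounds match simultaneously in $K$, $N$, $\gamma$ and $\varepsilon$, up to an arbitrarily small power of the sample size.

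\begin{table}[t]\centering
\caption{Value of one example in units of ordinary examples, up to constant factors.}\label{tab:values}
\begin{tabular}{lcc}\toprule
Annotation & Unlimited time ($p_N$) & Polynomial time ($v_N$)\\\midrule
Ordinary label & $1$ & $1$\\
$N\le K/2$ candidate labels & $1$ & $1/N$\\
Two complementary labels & $1/K$ & $\max\{\varepsilon,1/K\}/K^2$\\
One complementary label & $1/K$ & $\varepsilon/K^2$\\\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:values} shows two consequences.
First, ambiguity has a computational price even at constant error.
A list of $K/2$ candidates is statistically almost as good as the true label, yet an efficient learner needs about $K$ times as many examples.
Second, one complementary label differs in kind from two.
With $M\ge2$, the error of an efficient learner can decay as $1/n$.
With $M=1$ the efficient rate is $n^{-1/2}$, although the data are separable and the statistical rate is still about $1/n$.

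The lower bound faces an unusual difficulty.
The problem is solvable in polynomial time, so a reduction must produce data that hide a secret at one polynomial sample size and reveal it at a slightly larger one.
Moreover, the factor $N$ arises because the classes conceal \textit{one another}, so they cannot be analyzed in isolation.
We prove a replacement lemma that exchanges the examples of a few classes for a smooth signed density at negligible cost.
The classes already replaced then conceal the next ones.

Section~\ref{sec:related-work} reviews earlier work, and Section~\ref{sec:background} states the model and the hardness assumption.
Section~\ref{sec:formulation} defines the two sample sizes and the algorithm.
Section~\ref{sec:statistical} gives the error bounds, Section~\ref{sec:computational} gives the computational lower bound, and Section~\ref{sec:conclusion} concludes.
Complete proofs are in the appendices.

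\section{Related Work}\label{sec:related-work}
This section reviews the closest results and identifies the ideas that we borrow.

\textit{Complementary-label learning} has mostly been analyzed through unbiased risk estimators, for one label \citep{ishida2017nips,ishida2019icml} and for several \citep{cao2020,feng2020mcl,katsura2020}.
These works bound the excess surrogate risk without assuming separability, so their guarantees concern a different quantity from ours.
They give no computational lower bounds.
\citet{chou2020} identified the large variance of unbiased gradient estimates as a practical obstacle.
Our theorem shows that, in the worst case, no efficient method substantially outperforms a suitably weighted unbiased update.

For \textit{partial labels} \citep{cour2011}, \citet{liu2014} showed that any hypothesis consistent with the candidate sets attains a rate of about $1/n$.
The upper bound in Proposition~\ref{prop:stat} is their argument combined with sample compression \citep{littlestone1986}, and we include it only as a baseline.
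Online algorithms for partial labels and partial feedback were given by \citet{bhattacharjee2019} and \citet{kaneko2019}.
Perceptrons with unbiased updates appear in \citet{kakade2008} and \citet{louche2013}, and our analysis of the algorithm follows that pattern.

The closest \textit{information--computation gap} is due to \citet{diakonikolas2023}.
For binary margin halfspaces with random label noise, they gave an efficient learner with $\widetilde O(\gamma^{-2}\varepsilon^{-2})$ examples, and a lower bound of about $\gamma^{-1/2}\varepsilon^{-2}$ for statistical query algorithms and low-degree tests.
\citet{diakonikolas2025} proved superpolynomial statistical query bounds for multiclass linear classifiers under singular noise matrices.
The candidate-label channel is invertible and never excludes the true class, so neither lower bound applies to it.
Polynomial gaps in other statistical problems have been derived from variants of planted clique \citep{brennan2020}.
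We know of no earlier computational lower bound for uniformly generated candidate labels.

\textit{Lattice-based hardness} of learning goes back to \citet{klivans2009}.
Thin slabs around a hidden lattice, obtained from LWE by rejection sampling and recognized by polynomial thresholds, come from \citet{bruna2021}, \citet{diakonikolas2022} and \citet{tiegel2024}.
The resilience of LWE to leakage is due to \citet{goldwasser2010}.
Series expansions of a Poisson functional in its intensity are classical \citep[Chapter~19]{last2017}.
The new steps are the isolation of one lattice point by a random change of basis, the use of the series to turn leakage resilience into a replacement lemma, and the induction in which classes conceal one another.

\section{Background}\label{sec:background}
This section fixes the learning model and the hardness assumption.
We write $I(\cdot)$ for an indicator and $e_y$ for a standard basis vector.

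\subsection{Supervised Learning from Ordinary Labels}
Let $\cY=\{0,\dots,K-1\}$ with $K\ge3$, and let $0<\gamma\le1$ and $0<\varepsilon\le1/8$.
A distribution $\cD$ of pairs $(x,y)$, with $x$ in a Euclidean unit ball, has \textit{margin $\gamma$} if there are vectors $w^*_0,\dots,w^*_{K-1}$ of norm at most one such that, almost surely,
\begin{align}
 \langle w^*_y,x\rangle\ge\langle w^*_{y'},x\rangle+\gamma\qquad\text{for all }y'\ne y.
 \label{eq:margin}
\end{align}
The classification risk of $f$ is $R(f)=\Pr_{\cD}\{f(x)\ne y\}$.
A learner may be randomized and may output any classifier $\hat f$.
Its goal is $\E R(\hat f)\le\varepsilon$ for every $\cD$ with margin $\gamma$.

\subsection{Supervised Learning from Candidate Labels}
The learner receives $n$ independent pairs $(x,Y)$.
To generate one, draw $(x,y)\sim\cD$, and independently draw a size $N$ from a distribution $\nu$ on $\{1,\dots,K-1\}$.
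Then draw $Y$ uniformly among the $N$-element sets that contain $y$.
That is,
\begin{align}
 \Pr\{Y\mid x,y\}=\mu(Y)\,I(y\in Y),\qquad
 \mu(Y)=\nu(|Y|)\Big/\binom{K-1}{|Y|-1}.
 \label{eq:generation}
\end{align}
A fixed $N$ gives the model of \citet{katsura2020}, and a random $N$ gives that of \citet{feng2020mcl}.
Mixtures of ordinary and complementary labels are included.
Given $N$, a specified wrong label is excluded from $Y$ with probability $p_N$.
Two specified wrong labels are both excluded with probability $p_Nq_N$.
We also regard $\mu$ as a measure on sets; it satisfies $\sum_Y|Y|\mu(Y)=K$.

\subsection{Learning with Errors}
Let $\chi_h$ be a centered Gaussian of variance $h$, rounded to the nearest integer.

\begin{assumption}[LWE]
For every constant $c$, the following holds for all sufficiently large $h$, all $\Lambda\le h^c$, and all primes $P\in[h,h^c]$.
Let $A\in\Z_P^{\Lambda\times h}$ and $u\in\Z_P^h$ be uniform, and let $e\sim\chi_h^{\Lambda}$.
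No circuit of size $h^c$ distinguishes $(A,Au+e)$ from a uniform pair with advantage greater than $h^{-c}$.
\end{assumption}

This is decisional LWE with polynomial modulus and polynomial security.
By \citet{regev2009}, it holds unless polynomial-size quantum circuits approximate worst-case lattice problems (GapSVP and SIVP) within a polynomial factor in infinitely many dimensions.

\section{Formulation}\label{sec:formulation}
This section defines the two sample sizes that we compare, and an algorithm that attains the second.

\subsection{Value of a Training Example}
With the quantities in \eqref{eq:values}, put $\bar p=\E_{N\sim\nu}\,p_N$ and $\bar v=\E_{N\sim\nu}\,v_N$.
Define
\begin{align}
 n_\circ=\frac{K}{\gamma^2\varepsilon\,\bar p},\qquad
 n_*=\frac{K}{\gamma^2\varepsilon\,\bar v}.
 \label{eq:sizes}
\end{align}
We will show that $n_\circ$ is the statistical sample size and $n_*$ is the computational one.
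For a fixed $N$, their ratio is $N/\max\{\varepsilon,q_N\}$.

\subsection{Perceptron with Multiple Candidate Labels}\label{subsec:algorithm}
For a matrix $W$ with rows $w_j$, let $f_W(x)=\argmax_j\langle w_j,x\rangle$, with ties broken by a fixed rule.
The algorithm starts from $W_1=0$.
On the $t$-th example $(x,Y)$, it computes $\hat y=f_{W_t}(x)$ and $N=|Y|$, and sets $W_{t+1}=W_t+ux^\top$, where
\begin{align}
 u=\begin{cases}
 \displaystyle\frac{p_N\varepsilon}{N}\Biggl(\sum_{j\in\cY}\frac{I(j\in Y)-(1-p_N)}{p_N}\,e_j-e_{\hat y}\Biggr),&\text{if }q_N<\varepsilon,\\[1.4em]
 \displaystyle\frac{q_N}{N}\,I(\hat y\notin Y)\Biggl(\sum_{j\ne\hat y}\frac{I(j\in Y)-(1-q_N)}{q_N}\,e_j-e_{\hat y}\Biggr),&\text{otherwise.}
 \end{cases}
 \label{eq:update}
\end{align}
It outputs $\hat f=f_{W_t}$ for a uniformly random $t\in\{1,\dots,n\}$.
It makes one pass over the data and needs neither $\gamma$ nor $\nu$.

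\begin{lemma}\label{lem:update}
Conditionally on $x$, $y$, $\hat y$ and $N$, we have $\E u=v_N(e_y-e_{\hat y})$ and
\begin{align*}
 \E\|u\|^2\le\begin{cases}2v_N\,\varepsilon,&\text{if }q_N<\varepsilon,\\ 2v_N\,I(\hat y\ne y),&\text{otherwise.}\end{cases}
\end{align*}
\end{lemma}

The second update uses one complementary label to detect a mistake and the others to correct it.
Its variance therefore vanishes with the error.
This is impossible when $M=1$, which is exactly the case $q_N=0$.

\section{Statistical Analysis}\label{sec:statistical}
This section gives the error bounds that need no hardness assumption.
We begin with the baseline for unlimited computation.

\begin{proposition}\label{prop:stat}
Some learner achieves $\E R(\hat f)\le\varepsilon$ for every distribution with margin $\gamma$ from $O(n_\circ\log n_\circ)$ examples.
No learner does so from fewer than $n_\circ/64$ examples.
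\end{proposition}

The learner in Proposition~\ref{prop:stat} uses exhaustive search.
Lemma~\ref{lem:update} yields the following bound for the perceptron.

\begin{theorem}\label{thm:upper}
If $n\ge2n_*$, the algorithm of Section~\ref{subsec:algorithm} satisfies $\E R(\hat f)\le\varepsilon$ for every distribution with margin $\gamma$.
\end{theorem}

For a fixed $N$, solving for $\varepsilon$ gives the error bound
\begin{align}
 \min\Biggl\{\sqrt{\frac{2KN}{\gamma^2p_N\,n}},\ \frac{2KN}{\gamma^2p_Nq_N\,n}\Biggr\},
 \label{eq:rate}
\end{align}
whenever this is at most $1/8$.
The second term is read as infinite when $q_N=0$.

\section{Computational Analysis}\label{sec:computational}
This section shows that Theorem~\ref{thm:upper} is essentially optimal among efficient learners.

\subsection{Notations}\label{subsec:notation}
Fix an integer constant $r\ge4$, and let $d\to\infty$ be a security parameter.
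Put $D=d^r$ and $\beta=1/D$.
A quantity is \textit{polynomial} if it is $d^{O(1)}$, and \textit{negligible} if it is $d^{-\omega(1)}$.
We write $\approx$ for indistinguishability by polynomial-size circuits, up to negligible advantage.
Such a circuit need not sample a random object that is independent of its challenge, because the best realization can be hardwired.

Circuits read real numbers to polynomially many bits, and each reduction computes with sufficiently many further bits.
Its output then differs from that of exact arithmetic only when a variable of bounded density falls extremely close to a rounding or acceptance boundary.
This has exponentially small probability, so we describe the reductions in exact arithmetic.

Let $\Omega=[-\frac12,\frac12)^{r\times d}$ with Lebesgue measure, and let the \textit{secret} $s$ be uniform on $\{\pm1\}^d$.
Let $\cK=\Z^r\cap[-\frac d2,\frac d2]^r$ and $J=|\cK|$, so that $J\le2D$ for large $d$.
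For $k\in\cK$, define
\begin{align*}
 T_k(X;s)=(2\beta)^{-r}I\bigl(\|Xs-k\|_\infty\le\beta\bigr),\qquad T=\sum_{k\in\cK}T_k .
\end{align*}
Each $T_k$ is supported on a thin tube, which will become one class.
Since $Xs\bmod1$ is uniform on $(\R/\Z)^r$, we have $\int T\,dX=1$.
We also use the fact that
\begin{align}
 Xs\bmod1\quad\text{and}\quad Xs'\bmod1\quad\text{are independent if }s'\ne\pm s .
 \label{eq:pairwise}
\end{align}
Indeed, $s$ and $s'$ are then linearly independent, so every nontrivial character of the pair is a nontrivial character of $X$.

We write $\Poi(\lambda)$ for a Poisson process with intensity $\lambda$.
A random variable $\zeta$ of polynomial length is a \textit{hint of size $t$} if there is a probability measure $\vartheta$ such that, for every $s$, the conditional law of $\zeta$ is at most $2^t\vartheta$.
A hint and a Poisson process are always taken to be independent given $s$.

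\subsection{Evaluation of Lower Bound}\label{subsec:lower}
Two lemmas lead to the lower bound.
The first says that the union of all the tubes looks uniform, and that a single tube looks uniform once a bounded density is added to it.

\begin{lemma}\label{lem:tubes}
There are a number $\kappa\in(0,1]$ and functions $S_k(X;s)$, $k\in\cK$, with the following properties for large $d$.
\begin{enumerate}
\item[(i)] $0\le S_k\le2D^2$.
\item[(ii)] Outside a set of $X$ of measure $2^{-\Omega(d)}$, we have $|\E_sT-1|\le2^{-d/4}$, and $|\E_s[T_k+S_k]-\kappa|\le2^{-d/4}$ for all $k$.
\item[(iii)] Assume LWE.
Let $o$ range over a finite set of marks of polynomial length, and let $\alpha_o,\alpha_{o,k}\ge0$ have polynomial sum.
For every hint $\zeta$ of size $d/2$, the following processes of pairs $(o,X)$ satisfy
\begin{align*}
 \Bigl(\zeta,\ \Poi\bigl(\alpha_oT+\textstyle\sum_k\alpha_{o,k}(T_k+S_k)\bigr)\Bigr)
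 \approx\Bigl(\zeta,\ \Poi\bigl(\alpha_o+\kappa\textstyle\sum_k\alpha_{o,k}\bigr)\Bigr).
\end{align*}
\end{enumerate}
\end{lemma}

A tube has height $(D/2)^r$, whereas the added density has height only $2D^2$.
The added points cannot occur in real data, because they lie outside the class.
The second lemma removes them when other data provide enough cover.

\begin{lemma}\label{lem:replace}
Let $(\cZ,\mathfrak m)$ be a measure space of polynomial mass whose points have descriptions of polynomial length.
Let $b,Q_0,Q_s,\Delta_s$ be nonnegative, polynomially bounded functions on it, where $b$ and $Q_0$ do not depend on $s$.
Suppose that $(\zeta',\Poi(Q_s))\approx(\zeta',\Poi(Q_0))$ for every hint $\zeta'$ of size $d/2$, and that for every $s$,
\begin{align}
 \Delta_s\le b,\qquad\int\frac{\Delta_s^2}{b}\,d\mathfrak m\le\frac1d,
 \label{eq:cover}
\end{align}
with $0/0=0$.
Then, for every hint $\zeta$ of size $d/3$,
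\begin{align*}
 \bigl(\zeta,\Poi(b+Q_s-\Delta_s)\bigr)\approx\bigl(\zeta,\Poi(b+Q_0-\Delta_s)\bigr).
\end{align*}
\end{lemma}

Condition \eqref{eq:cover} alone would let us drop $\Delta_s$ at a cost of order $d^{-1/2}$ in total variation.
That is too much, because the lemma is applied a number of times that is a large power of $d$.
Keeping $\Delta_s$ on both sides makes the cost negligible.

\begin{theorem}\label{thm:lower}
Assume LWE.
For all constants $\eta\in(0,1)$ and $c>0$, there is $n_0$ with the following property.
Let $K,\nu,\gamma,\varepsilon$ satisfy
\begin{align*}
 n_*\ge n_0,\qquad\min\{K,1/\gamma\}\ge n_*^{\eta}.
\end{align*}
Consider any learner that uses $n\le n_*^{1-\eta}$ examples, and whose training and prediction take time at most $n_*^{c}$.
Then there is a distribution with margin $\gamma$, in dimension at most $\gamma^{-2}$, on which $\E R(\hat f)>\varepsilon$.
\end{theorem}

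The learner may depend arbitrarily on $K$, $\nu$, $\gamma$ and $\varepsilon$.
The theorem applies whenever $K$, $1/\gamma$ and $n_*$ are polynomially related, and in that range it shows that all the exponents in \eqref{eq:rate} are optimal.
Since $n_*$ depends on $\nu$ only through $\bar v$, mixing annotations of different sizes gives no further polynomial advantage.

The hard distribution has one uniform background class and many rare classes, each a tube.
The formula for $v_N$ can be read from \eqref{eq:cover}, ignoring powers of $D$.
Suppose that a rare class has $a$ examples.
A candidate set that contains the background label is covered by about $aK/\varepsilon$ background examples, and such sets contribute about $ap_N\varepsilon/K$ to the integral.
A set that excludes it is covered only by the $N$ rare classes that it lists, and such sets contribute about $ap_Nq_N/N$.
Both contributions are small when $a\ll1/v_N$.

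Using rare classes as cover for one another is circular as it stands.
The proof breaks the circle by arranging the classes in layers whose weights double, and by replacing the layers from the lightest upward.

\section{Conclusion}\label{sec:conclusion}
For linear classification with a margin, we determined the value of an example with $N$ candidate labels along the whole range from ordinary to complementary labels.
It is $p_N$ with unlimited computation and, under LWE, $p_N\max\{\varepsilon,q_N\}/N$ in polynomial time.
A one-pass perceptron attains the latter value, so no choice of loss function or model improves it polynomially in the worst case.

The lower bound loses an arbitrarily small power of the sample size, and it requires a growing number of classes.
Whether a single complementary label permits an efficient $1/n$ rate for a fixed number of classes, such as $K=3$, remains open.

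\appendix

\section{Proofs of Lemma \ref{lem:update} and Theorem \ref{thm:upper}}
We first prove the lemma.
Write $p=p_N$, $q=q_N$ and $M=K-N$, and let $z$ be the sum over $j$ in the relevant case of \eqref{eq:update}.

In the first case, each wrong label lies in $Y$ with probability $1-p$, so $\E z=e_y$.
The vector $z$ has $N$ entries equal to $1$ and $M$ entries equal to $-(N-1)/M$.
Thus $\|z\|^2=N+(N-1)^2/M\le N/p$.
Since $\E z_{\hat y}\ge0$,
\begin{align*}
 \E\|u\|^2\le\Bigl(\frac{p\varepsilon}{N}\Bigr)^2\Bigl(\frac Np+1\Bigr)\le2v_N\varepsilon .
\end{align*}

In the second case, $u=0$ if $\hat y=y$.
Otherwise $\hat y\notin Y$ with probability $p$.
Given this event, each label other than $y$ and $\hat y$ lies in $Y$ with probability $1-q$, so $\E z=e_y$.
Also $z_{\hat y}=0$ and $\|z\|^2=N+(N-1)^2/(M-1)\le N/q$.
Hence $\E u=(pq/N)(e_y-e_{\hat y})$ and $\E\|u\|^2\le p(q/N)^2(N/q+1)\le2v_N$.
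\qed

Next, we prove the theorem.
Let $\bar R=\E R(\hat f)=\frac1n\sum_t\E R(f_{W_t})$.
Let $W^*$ have the rows in \eqref{eq:margin}, so that $\|W^*\|_F^2\le K$.
By Lemma~\ref{lem:update} and the independence of $N$,
\begin{align*}
 \E\langle W_{n+1},W^*\rangle\ge\gamma\bar v\,n\bar R .
\end{align*}
The conditional mean of $\langle W_t,ux^\top\rangle$ is nonpositive, because $\hat y$ has the largest score.
Therefore
\begin{align*}
 \E\|W_{n+1}\|_F^2\le2\bar v\,n\max\{\varepsilon,\bar R\}.
\end{align*}
The Cauchy--Schwarz inequality gives $\gamma^2\bar v\,n\bar R^2\le2K\max\{\varepsilon,\bar R\}$.
If $\bar R>\varepsilon$, this yields $\bar R\le2K/(\gamma^2\bar vn)\le\varepsilon$, a contradiction.
\qed

\section{Proof of Proposition \ref{prop:stat}}
For the upper bound, imagine cycling the ordinary perceptron through the sample with its true labels.
After $t$ updates, $\gamma t\le\sqrt K\sqrt{2t}$.
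It therefore becomes consistent after at most $t_0=\lfloor2K/\gamma^2\rfloor$ updates.
Its final matrix is a sum of $t_0$ terms $(e_j-e_{j'})x_i^\top$, where $j=j'$ is allowed.

The learner searches the $(nK^2)^{t_0}$ lists of triples $(i,j,j')$, and returns a classifier with $f(x_i)\in Y_i$ for all $i$.
For any fixed $f$, we have $\Pr\{f(x)\notin Y\}=\bar pR(f)$.
Each list uses at most $t_0$ examples and is independent of the rest.
Thus
\begin{align*}
 \Pr\{R(\hat f)>\varepsilon/2\}\le(nK^2)^{t_0}\exp\bigl(-(n-t_0)\bar p\varepsilon/2\bigr).
\end{align*}
This is at most $\varepsilon/2$ for $n=\lceil Cn_\circ\log n_\circ\rceil$ with a large absolute constant $C$.

For the lower bound, let $L=\lfloor\gamma^{-2}\rfloor$ and $G=\lfloor(K-1)/2\rfloor$, so that $GL\ge K/(8\gamma^2)$.
Take orthonormal patterns $x_0$ and $x_{g,l}$ for $g\le G$ and $l\le L$.
Give $x_0$ label $0$ and probability $1-4\varepsilon$.
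Give each $x_{g,l}$ probability $4\varepsilon/(GL)$ and an independent uniform label in $\{2g-1,2g\}$.
Let $w^*_y$ be $L^{-1/2}$ times the sum of the patterns of class $y$; this gives margin $\gamma$.

By \eqref{eq:generation}, an example at $x_{g,l}$ whose candidate set contains both possible labels has the same likelihood under both.
If $n<n_\circ/64$, the probability of seeing any other example at $x_{g,l}$ is at most $4\varepsilon\bar pn/(GL)<1/2$.
Averaged over the labels, the risk therefore exceeds $4\varepsilon\cdot\frac12\cdot\frac12=\varepsilon$.
\qed

\section{Proof of Lemma \ref{lem:tubes}}
We begin with a form of LWE that tolerates hints.
The argument is that of \citet{goldwasser2010}.
We include it to show that a polynomial modulus suffices here.

\begin{lemma}\label{lem:leaky}
Assume LWE.
Let $\Lambda\ge2$ be a polynomially bounded integer, and let $\zeta$ be a hint of size $d/2$.
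Let $\Xi\in(\R/\Z)^{\Lambda\times d}$, $\tau\in(\R/\Z)^\Lambda$ and $e\in[-1/\Lambda,1/\Lambda]^\Lambda$ be uniform, and independent of each other and of $(s,\zeta)$.
Then $(\zeta,\Xi,\Xi s+e)\approx(\zeta,\Xi,\tau)$.
\end{lemma}

\begin{proof}
Fix a constant $c$.
Let $h=\lfloor\sqrt d\rfloor$, and choose a prime $P$ between $\Lambda^2d^{c+2}$ and twice that number.
Shifting every coordinate of $e$ by at most $d^2/P$, independently of $e$, costs at most $d^{-c}$ in total variation.
We call this a small shift.
All samples from $\chi_h$ below have absolute value at most $h$, except with negligible probability.

Write $\Xi=(A+V)/P$, where $A$ is uniform over $\Z_P$ and the entries of $V$ are uniform on $[0,1)$.
We make six changes.
\begin{enumerate}
\item Replace $\Xi s$ by $As/P$. This is a small shift.
\item Replace $A$ by $A'\Gamma+Z$, where $A'\in\Z_P^{\Lambda\times h}$ and $\Gamma\in\Z_P^{h\times d}$ are uniform and $Z$ has entries from $\chi_h$.
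This uses LWE once for each column; the pair $(s,\zeta)$ is independent of the challenge.
\item Replace $As=A'\Gamma s+Zs$ by $A'\Gamma s+e'$, where $e'\sim\chi_h^\Lambda$. This is a small shift.
\item Replace $\Gamma s$ by a uniform $u\in\Z_P^h$.
The maps $s\mapsto\Gamma s$ form a universal hash family, and $s$ can be guessed from $\zeta$ with probability at most $2^{-d/2}$.
By the leftover hash lemma with side information \citep[Lemma~2.4]{dodis2008}, the distance between $(\zeta,\Gamma,\Gamma s)$ and $(\zeta,\Gamma,u)$ is at most $\frac12(P^h2^{-d/2})^{1/2}$, which is negligible.
\item Replace $A'u+e'$ by a uniform vector over $\Z_P$, using LWE.
\item Undo the second change.
A final small shift, uniform on $[0,1/P)^\Lambda$, makes the last component uniform on the torus.
\end{enumerate}
The total advantage is $O(d^{-c})$, and $c$ was arbitrary.
\end{proof}

\paragraph{Construction.}
Let $B=(1+r/d)\,\mathrm{Id}+E$, where the entries of the $r\times r$ matrix $E$ are independent and uniform on $[-1/d,1/d]$.
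Every such $B$, and also $B=\mathrm{Id}$, satisfies
\begin{align}
 \|Bz\|_\infty\ge\|z\|_\infty\ \text{ for all }z\in\R^r,\qquad1\le|\det B|^d\le e^{2r^2}.
 \label{eq:basis}
\end{align}
Define
\begin{align*}
 \rho_{k,B}(X;s)=(2\beta)^{-r}\sum_{z\in\Z^r}I\bigl(\|Xs-k-Bz\|_\infty\le\beta\bigr).
\end{align*}
By \eqref{eq:basis}, at most one term is nonzero.
The term $z=0$ is $T_k$, and $\rho_{0,\mathrm{Id}}=T$.
Put
\begin{align*}
 S_k=\E_B\,\rho_{k,B}-T_k,\qquad\kappa=\E_B|\det B|^{-1}.
\end{align*}
Thus the random basis keeps the tube at $k$ in place and spreads out all the others.

Let $C_{k,B}$ be the image of $B^{-1}(k+[-\beta,\beta]^r)$ in $(\R/\Z)^r$.
This convex set has $\ell_\infty$-diameter at most $2\beta<1$, so its image has volume $(2\beta)^r/|\det B|$.
Moreover,
\begin{align}
 \rho_{k,B}(X;s)=(2\beta)^{-r}I\bigl(B^{-1}Xs\bmod1\in C_{k,B}\bigr).
 \label{eq:torus}
\end{align}

\paragraph{Part (i).}
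Clearly $S_k\ge0$.
Since $\|Xs\|_\infty$ and $\|k\|_\infty$ are at most $d/2$, only vectors with $\|z\|_\infty\le d$ contribute.
For $z\ne0$, the coordinates of $Bz$ are independent, and each has density at most $d/2$.
Each such term therefore has mean at most $(d/2)^r$.
Hence $S_k\le(2d+1)^r(d/2)^r\le2D^2$.

\paragraph{Part (ii).}
By \eqref{eq:basis}, if $X$ is uniform on $\Omega$, then $X'=B^{-1}X$ lies in $\Omega$ almost surely and has density at most $e^{2r^2}$.
For a uniform $X'$, \eqref{eq:pairwise} shows that the indicators in \eqref{eq:torus} for two secrets $s,s'$ are uncorrelated unless $s'=\pm s$.
Thus
\begin{align*}
 \int_\Omega\bigl(\E_s\rho_{k,B}-|\det B|^{-1}\bigr)^2dX\le e^{2r^2}(2\beta)^{-2r}2^{1-d}.
\end{align*}
Apply this to $\rho_{0,\mathrm{Id}}$ directly, and to $\E_B\rho_{k,B}$ through Jensen's inequality.
Markov's inequality and a union bound over $k$ complete the proof.

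\paragraph{Part (iii).}
Let $\omega$ be the following measure on triples $(o,k,B)$.
It has mass $\alpha_o$ at $(o,0,\mathrm{Id})$, and mass $\alpha_{o,k}$ at $(o,k)$ with $B$ random as above.
The first intensity in (iii) is obtained by integrating $\rho_{k,B}$ against $\omega$ for each mark, and the second by integrating $|\det B|^{-1}$.

Draw a Poisson process of proposals $(o,k,B)$ with intensity $(2\beta)^{-r}|\det B|^d\,\omega$.
It is independent of $(s,\zeta)$.
Except with negligible probability, it has at most $\Lambda_0$ points, for a polynomial $\Lambda_0$.
Fix a constant $c$, and take a challenge from Lemma~\ref{lem:leaky} with $\Lambda\ge r\Lambda_0d^c$.

For each proposal, use $r$ fresh rows of the challenge.
They give a uniform $X'\in\Omega$ and a vector $\tau'\in(\R/\Z)^r$.
Output $(o,BX')$ if $BX'\in\Omega$ and $\tau'\in C_{k,B}$.
By \eqref{eq:basis}, the matrix $BX'$ has density $|\det B|^{-d}$ almost everywhere on $\Omega$.

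If $\tau'$ is uniform, the output is exactly the second process.
If $\tau'=X's$, it is exactly the first process, by \eqref{eq:torus}.
The actual challenge has $\tau'=X's+e$ with $\|e\|_\infty\le1/\Lambda$.
Such a translation changes a convex subset of a unit cube by a set of volume at most $2r/\Lambda$.
Since $X's\bmod1$ is uniform, the noise alters some decision with probability at most $2r\Lambda_0/\Lambda\le2d^{-c}$.
The advantage is therefore $O(d^{-c})$ for every $c$.
\qed

\section{Proof of Lemma \ref{lem:replace}}
Let $\varphi\in[0,1]$ be the acceptance probability of a polynomial-size circuit.
Let $Q$ stand for either $Q_s$ or $Q_0$.
Given $s$, put $\lambda=b+Q$ and draw $\Pi\sim\Poi(\lambda)$.
For complex $t$, define
\begin{align*}
 \mathcal L_t=\exp\Bigl(t\int\Delta_s\,d\mathfrak m\Bigr)\prod_{u\in\Pi}\Bigl(1-t\,\frac{\Delta_s(u)}{\lambda(u)}\Bigr),\qquad
 F_Q(t)=\E\bigl[\varphi(\zeta,\Pi)\,\mathcal L_t\bigr],
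\end{align*}
where the expectation includes $s$ and $\zeta$.
Since $\Delta_s\le\lambda$, the variable $\mathcal L_1$ is the density of $\Poi(\lambda-\Delta_s)$ with respect to $\Poi(\lambda)$.
We must therefore show that $F_{Q_s}(1)-F_{Q_0}(1)$ is negligible.

We first bound the high-order Taylor coefficients.
The identity $\E\prod_{u\in\Pi}\psi(u)=\exp\int(\psi-1)\lambda\,d\mathfrak m$ shows that $\sup_{|t|\le t_0}|\mathcal L_t|$ is integrable for every $t_0$.
Hence $F_Q$ is entire.
The same identity and \eqref{eq:cover} give
\begin{align*}
 \E\bigl[|\mathcal L_t|^2\mid s\bigr]=\exp\Bigl(|t|^2\int\frac{\Delta_s^2}{\lambda}\,d\mathfrak m\Bigr)\le e^{|t|^2/d}.
\end{align*}
Thus $|F_Q(t)|\le2$ on the circle $|t|=\sqrt d$.
By Cauchy's estimate, the coefficient $F_{Q,i}$ of $t^i$ satisfies
\begin{align}
 |F_{Q,i}|\le2d^{-i/2}.
 \label{eq:cauchy}
\end{align}

Next, we compare the low-order coefficients.
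The multivariate Mecke equation \citep[Theorem~4.4]{last2017} states that
\begin{align*}
 \E\sum_{\substack{u_1,\dots,u_i\in\Pi\\ \text{distinct}}}\psi(u_1,\dots,u_i,\Pi)
 =\int\E\,\psi\bigl(u_1,\dots,u_i,\Pi\cup\{u_1,\dots,u_i\}\bigr)\prod_{j=1}^i\lambda(u_j)\,\mathfrak m(du_j).
\end{align*}
Expanding both factors of $\mathcal L_t$ and applying this equation yields
\begin{align}
 F_{Q,i}=\frac1{i!}\sum_{A\subseteq\{1,\dots,i\}}(-1)^{|A|}\,
 \E\int\varphi\bigl(\zeta,\Pi\cup\{u_j:j\in A\}\bigr)\prod_{j=1}^i\Delta_s(u_j)\,\mathfrak m(du_j).
 \label{eq:coefficient}
\end{align}
Let $H$ be a polynomial upper bound on $\Delta_s$.
Draw $u_1,\dots,u_i$ independently from $\mathfrak m/\mathfrak m(\cZ)$.
Let $\sigma$ be a bit that equals one with probability $\prod_j(\Delta_s(u_j)/H)$.
The expectation in \eqref{eq:coefficient} is then
\begin{align*}
 \bigl(H\,\mathfrak m(\cZ)\bigr)^i\;\E\bigl[\sigma\,\varphi\bigl(\zeta,\Pi\cup\{u_j:j\in A\}\bigr)\bigr].
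\end{align*}
The points $u_j$ are independent of $(s,\zeta)$, so $(\zeta,u_1,\dots,u_i,\sigma)$ is a hint of size $d/3+1\le d/2$.
Also, $\Pi$ is the union of $\Poi(Q)$ and an independent $\Poi(b)$, which can be hardwired.
By hypothesis, the last expectation changes negligibly when $Q_s$ is replaced by $Q_0$.
For a constant $i$ the prefactor is polynomial, so $F_{Q_s,i}-F_{Q_0,i}$ is negligible.

Combining this with \eqref{eq:cauchy}, we obtain $|F_{Q_s}(1)-F_{Q_0}(1)|=O(d^{-i/2})$ for every constant $i$.
\qed

\section{Proof of Theorem \ref{thm:lower}}
Suppose that the theorem fails for some $\eta$ and $c$.
Then there is a sequence of parameters with $n_*\to\infty$, and of learners that achieve $\E R(\hat f)\le\varepsilon$ within the stated resources.
All asymptotic statements refer to this sequence.

\subsection{Parameters}
Put $r=\lceil400/\eta\rceil$ and $d=\lceil n_*^{3/r^2}\rceil$, and use the notation of Section~\ref{subsec:notation}.
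For large $n_*$,
\begin{align}
 n_*^3\le D^r,\qquad D^{100}\le n_*^\eta\le\min\{K,1/\gamma\}.
 \label{eq:scales}
\end{align}
Each of $K$, $1/\gamma$, $1/\varepsilon$ and $1/\bar v$ is at most $n_*$.
These quantities and the running time of the learner are therefore polynomial in $d$.
Define
\begin{align*}
 L=\Bigl\lfloor\frac1{\gamma^2D^6}\Bigr\rfloor,\quad
 m=\lceil2\log_2n_*\rceil,\quad
 G=\Bigl\lfloor\frac{K-1}{mJ}\Bigr\rfloor,\quad
 a=\frac1{\bar vD^{21}},\quad
 a_j=2^{j-m}a,\quad
 b_0=\frac{aG}{4\varepsilon},
\end{align*}
where $1\le j\le m$.
Since $m=O(\log d)$ and $J\le2D$, we have $G\ge K/D^2$.

\subsection{The Hard Distribution}
Label $0$ is the \textit{background}.
From the other labels, form $mG$ disjoint \textit{groups} of $J$ labels each, and write the labels of group $g$ as $(g,k)$, $k\in\cK$.
Any remaining labels are unused.
Divide the groups into $m$ \textit{layers} of $G$ groups.
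A group in layer $j$ has \textit{weight} $a_j$.

Patterns are indexed by a \textit{block} $l\in\{1,\dots,L\}$ and a matrix $X\in\Omega$.
Draw an independent secret $s_{l,g}$ for every block and group.
Give the classes the intensities
\begin{align*}
 \lambda_0(l,X)=b_0,\qquad\lambda_{(g,k)}(l,X)=a_jT_k(X;s_{l,g})\quad\text{for $g$ in layer $j$},
\end{align*}
and give unused labels intensity zero.
The total mass $n_1$ lies between $Lb_0$ and $L(b_0+2aG)\le2Lb_0$.
By \eqref{eq:scales},
\begin{align}
 2n_*^{1-\eta}\le\frac{n_*}{8D^{29}}\le n_1\le n_* .
 \label{eq:mass}
\end{align}
Let $\cD'$ be the distribution obtained by normalizing these intensities.
Under $\cD'$, the top layer $j=m$ has probability at least $aG/(2b_0)=2\varepsilon$.

The pattern shown to the learner is
\begin{align*}
 x(l,X)=\frac1{rd}\,e_l\otimes(1,X,X\otimes X).
\end{align*}
Its norm is at most $(1+rd/4)/(rd)\le1/2$, and its dimension is $L(1+rd+r^2d^2)\le\gamma^{-2}$.
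In block $l$, give the background the score $0$, each unused label the score $-1$, and the label $(g,k)$ the score
\begin{align*}
 2r\beta^2-\|Xs_{l,g}-k\|_2^2 .
\end{align*}
Each score is a quadratic polynomial in $X$ whose coefficient vector has norm at most $rd^2$.
For each label $y$, concatenate these vectors over the blocks and divide by $rd^2\sqrt L$.
This gives $w_y^*$ of norm at most one, such that $\langle w_y^*,x\rangle$ is the score divided by $r^2d^3\sqrt L$.

Call a labeled pattern \textit{clean} if, for every group $g$ that does not contain its label, $Xs_{l,g}$ is at Euclidean distance at least $\sqrt{3r}\,\beta$ from $\Z^r$.
On a clean pattern, every wrong label other than the background has score at most $-r\beta^2$.
A true label $(g,k)$ has score at least $r\beta^2$.
The margin on clean patterns is therefore at least
\begin{align*}
 \frac{r\beta^2}{r^2d^3\sqrt L}\ge\frac{\gamma D}{rd^3}\ge2\gamma,
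\end{align*}
which leaves room for rounding $X$ to $d$ bits.

With probability $1-o(1)$, all the secrets are distinct up to sign.
In that case, apply \eqref{eq:pairwise} and a union bound.
A pattern drawn from the background, or from any one group, fails to be clean with probability at most $K(2\sqrt{3r}\,\beta)^r=O(n_*^{-2})$.

Let $\cD$ be $\cD'$ conditioned on being clean.
It has margin $\gamma$, and $n$ examples from $\cD$ and from $\cD'$ are within $o(1)$ in total variation.
The learner has expected risk at most $\varepsilon$ on $\cD$, where the top layer has probability at least $(2-o(1))\varepsilon$.
Consequently, when trained on $\cD'$, it classifies a fresh top-layer pattern from $\cD'$ correctly with probability at least $1/2-o(1)$.

\subsection{A Distinguisher}
Let the \textit{training process} be the Poisson process of triples $(l,X,Y)$ with intensity
\begin{align}
 \sum_{y\in Y}\lambda_y(l,X)
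 \label{eq:intensity}
\end{align}
with respect to the product of counting measure, $dX$ and $\mu$.
By \eqref{eq:generation}, it consists of independent examples from $\cD'$ with their candidate sets, and their number is Poisson with mean $n_1$.
For each block $l$ and top-layer group $g$, add an independent \textit{test process} on a separate copy of $\Omega$, with intensity $T(X;s_{l,g})$.
Let $\cZ$ be the disjoint union of all these spaces.
Its mass is at most $LK+LG$.

The distinguisher trains the learner on $n$ training points, chosen at random and put in random order.
It then picks a uniform top-layer pair $(l,g)$ and a uniform point $X$ of that pair's test process.
It accepts if $\hat f(x(l,X))$ belongs to group $g$.
It rejects if a required point is missing or the time bound is exceeded.
By \eqref{eq:mass} and the previous subsection, it accepts with probability at least $(1-e^{-1})/2-o(1)>0.3$.

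Suppose instead that every test process has constant intensity $1$.
Then $(l,X)$ and $\hat f$ are independent of $g$, whatever the training intensity is.
The distinguisher then accepts with probability at most $1/G=o(1)$.
We obtain a contradiction by reaching such an experiment with a total change of $o(1)$ in the acceptance probability.

\subsection{The Sequence of Experiments}
Call $Y$ \textit{long} if $|Y|>D^{20}$, and \textit{short} otherwise.
First add the \textit{seed intensity} $2a_1|Y|/D^3$ to \eqref{eq:intensity} on all long sets.
Its total mass is at most $2La_1K\le4n_*2^{-m}=o(1)$, so this changes the experiment by $o(1)$.

Consider a pair $(l,g)$ in layer $j$, with secret $s$.
Let $Y_g=\{k:(g,k)\in Y\}$, and say that $Y$ \textit{splits} $g$ if $\emptyset\ne Y_g\ne\cK$.
Define $Q_s$, $Q_0$ and $\Delta_s$ in block $l$ by the following table, and as zero elsewhere.
\begin{center}
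\begin{tabular}{lccc}\toprule
 & $Q_s$ & $Q_0$ & $\Delta_s$\\\midrule
$Y$ long, $Y_g=\cK$ & $a_jT$ & $a_j$ & $0$\\
$Y$ long, $Y$ splits $g$ & $a_j\sum_{k\in Y_g}(T_k+S_k)$ & $a_j\kappa|Y_g|$ & $a_j\sum_{k\in Y_g}S_k$\\
test process of $(l,g)$, if $j=m$ & $T$ & $1$ & $0$\\\bottomrule
\end{tabular}
\end{center}
The contribution of $(l,g)$ to the long sets and the test processes is exactly $Q_s-\Delta_s$.
To \textit{replace} the pair means to change this contribution to $Q_0-\Delta_s$.
Its contribution to the short sets is never changed.

We replace all $LmG\le n_*$ pairs one at a time, in order of increasing layer.
A replaced contribution can be negative, so each experiment uses the positive part of the total intensity.
In the last experiment, all the test intensities equal $1$.
It remains to show that one replacement has a negligible effect.

Fix the step that replaces $(l,g)$, in layer $j$.
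Let $b$ be the sum of all current contributions other than those of $(l,g)$.
It does not depend on $s$.
On long sets in block $l$, define
\begin{align*}
 \underline b(X,Y)=\frac{a_j|Y|}{D^3}+b_0\,I(0\in Y),
\end{align*}
and put $\underline b=0$ elsewhere.

\begin{lemma}\label{lem:floor}
The integral of $(\underline b-b)_+$ over the long sets in block $l$ has expectation $2^{-\Omega(d)}$ over the other secrets.
\end{lemma}

\begin{proof}
All the intensities and measures are polynomially bounded, so we may discard events of measure $2^{-\Omega(d)}$.
We may thus assume that $X$ satisfies Lemma~\ref{lem:tubes}(ii).
Write $\overline T_k=\E_sT_k(X;s)\ge0$; then $\sum_k\overline T_k\ge1/2$.

Given its size $N>D^{20}$, the set $Y$ is uniform under $\mu$.
For a fixed layer and a fixed $k$, the number of groups $g'$ in that layer with $(g',k)\in Y$ is hypergeometric, with mean $GN/K\ge N/D^2\ge D^{18}$.
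The Chernoff bound holds for sampling without replacement \citep{hoeffding1963}, so this number falls below half its mean with probability at most $\exp(-D^{18}/8)$.
We may thus assume that it is at least $N/(2D^2)$ for every layer and every $k$.

Fix such $X$ and $Y$.
For each group $g'$ already replaced in block $l$, let $a(g')\le a_j$ be its weight and $Z_{g'}$ its current contribution at $(X,Y)$.
These variables are independent, because the secrets are.
All but at most $N$ of them vanish identically.
By Lemma~\ref{lem:tubes}(i), each ranges over an interval of length at most $2D^2Ja_j\le4D^3a_j$.
By Lemma~\ref{lem:tubes}(ii),
\begin{align*}
 \E Z_{g'}\ge a(g')\sum_{k\in Y_{g'}}\overline T_k-a_jJ2^{-d/4}.
\end{align*}
Hoeffding's inequality shows that their sum falls more than $4D^3a_j\sqrt{Nd}$ below its mean with probability at most $e^{-2d}$.
Since $N>D^{20}$, we have $4D^3\sqrt{Nd}+NJ2^{-d/4}\le N/D^3$.
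Outside the exceptional event, therefore,
\begin{align}
 \sum_{g'}Z_{g'}\ge\sum_{g'}a(g')\sum_{k\in Y_{g'}}\overline T_k-\frac{a_jN}{D^3}.
 \label{eq:sum}
\end{align}

If $j=1$, the seed supplies $2a_jN/D^3$.
If $j>1$, the whole of layer $j-1$ has been replaced.
Its share of the double sum in \eqref{eq:sum} is at least
\begin{align*}
 \frac{a_j}2\cdot\frac N{2D^2}\cdot\frac12\ge\frac{2a_jN}{D^3}.
\end{align*}
In both cases, the seed and the replaced groups together contribute at least $a_jN/D^3$.
The background contributes $b_0I(0\in Y)$, and the unreplaced groups contribute nonnegative amounts.
Hence $b\ge\underline b$.
\end{proof}

\subsection{One Replacement}
Poisson processes with intensities $\lambda$ and $\lambda'$ are within $\int|\lambda-\lambda'|$ in total variation.
By Lemma~\ref{lem:floor}, we may therefore use $b'=\max\{b,\underline b\}$ in place of $b$, both before and after the replacement, at negligible cost.
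Outside the long sets in block $l$, this only takes the positive part, as the experiments already do.
Fix all the secrets except $s$.
We verify the hypotheses of Lemma~\ref{lem:replace} with cover $b'$.

First, $Q_s$ and $Q_0$ have the form in Lemma~\ref{lem:tubes}(iii), with $\mu(Y)$ absorbed into the coefficients.
They are thus indistinguishable given any hint of size $d/2$.

Second, we check \eqref{eq:cover}.
On long sets, $\Delta_s\le4D^3a_j\le a_j|Y|/D^3\le b'$.
A set that splits $g$ contains one label of $g$ and excludes another.
A union bound over these two labels gives
\begin{align*}
 \mu\{|Y|=N,\ Y\text{ splits }g\}&\le\nu(N)J^2p_N,\\
 \mu\{|Y|=N,\ Y\text{ splits }g,\ 0\notin Y\}&\le\nu(N)J^2p_Nq_N.
\end{align*}
Use the cover $a_jN/D^3$ when $0\notin Y$, and the cover $b_0\ge aK/(4\varepsilon D^2)$ when $0\in Y$.
Since $a_j\le a$ and $N\le K$,
\begin{align*}
 \int\frac{\Delta_s^2}{b'}
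 &\le16D^6a_j^2\cdot4D^2\;\E_{N\sim\nu}\Bigl[\frac{D^3p_Nq_N}{a_jN}+\frac{4D^2p_N\varepsilon}{aK}\Bigr]\\
 &\le64D^8(D^3+4D^2)\,a\bar v\le128D^{-10}\le\frac1d .
\end{align*}

Third, we treat the short examples of $(l,g)$ as the hint $\zeta$.
Let $\nu_0=\nu\{N\le D^{20}\}$; if $\nu_0=0$, the hint is empty.
For $N\le D^{20}$, \eqref{eq:scales} gives $p_N,q_N\ge1/2$, and so $\nu_0\le4D^{20}\bar v$.
The number of short examples is Poisson with mean $a_j\nu_0\le4/D$, independently of $s$.
Truncating the list at $\sqrt d$ examples thus has a negligible effect.

Each short example has density at most $(2\beta)^{-r}/\nu_0$ with respect to $dX\times\mu$, and the short sets have $\mu$-mass at most $K\nu_0$.
Its law is therefore at most $K(2\beta)^{-r}$ times a fixed probability measure.
Hence the truncated list is a hint of size $O(\sqrt d\log d)\le d/3$.

Lemma~\ref{lem:replace} now gives
\begin{align*}
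 \bigl(\zeta,\Poi(b'+Q_s-\Delta_s)\bigr)\approx\bigl(\zeta,\Poi(b'+Q_0-\Delta_s)\bigr).
\end{align*}
Up to negligible error, merging $\zeta$ into the process gives the experiments before and after the replacement.
The bound is uniform over the steps and the fixed secrets, because a nonuniform circuit may use the worst choice for each $d$.

There are polynomially many steps, so the acceptance probability changes by $o(1)$ in total.
It exceeds $0.3$ in the first experiment and is $o(1)$ in the last.
This contradiction proves the theorem.
\qed

\end{document}
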